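\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\A}{{\cal A}}
\newcommand{\PP}{{\cal P}}
\newcommand{\LL}{{\cal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Weak temperature chaos with the optimal exponent for locally bounded Ising systems in Gaussian disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take any Ising Hamiltonian that changes by a bounded amount when one spin is flipped, and add independent Gaussian fields at its $n$ sites. We prove that the overlap of samples at two inverse temperatures, taken from a compact subset of $(0,\infty)$, concentrates around its Gibbs average as soon as they differ by $n^{-1/2+\eps}$. The exponent $1/2$ is optimal for this class. The same concentration holds for the bond overlap of a spin glass with Gaussian couplings on any graph of bounded degree, including the Edwards-Anderson model. On random regular graphs with Gaussian couplings and no field we obtain strong chaos: the site overlap at two fixed distinct positive temperatures tends to zero.
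\end{abstract}

\section{Introduction and main results.}

Fisher and Huse \cite{FH} and Bray and Moore \cite{BM} predicted that a slight change of temperature reorganizes the equilibrium states of a large spin glass, much as a slight random change of the disorder does. They argued for short-range models, but the rigorous theory has grown mainly around fully connected ones. Chen and Panchenko \cite{CP13} derived Ghirlanda-Guerra identities for two coupled mixed $p$-spin systems and deduced a weak form of chaos: the overlap between the systems has no thermal fluctuations. For identical disorders they need the two sequences of coefficients to be non-proportional, which excludes a change of the temperature alone. Chaos under such a change was later proved for generic even models \cite{Pan16}, for certain spherical mixtures \cite{BSZ}, and recently for the Sherrington-Kirkpatrick model in zero field \cite{AL}. It fails for pure spherical models at low temperature \cite{Subag}. These proofs rest on a detailed description of the Gibbs measure. For directed polymers, see \cite{GGH}.

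Chaos in disorder requires far less information. Its weak form holds on arbitrary graphs \cite{Ch09}, \cite{CP17}, and in zero field its strong form is known for short-range and diluted models \cite{Ch23}, \cite{CKS}. The reason is that one can integrate over the fresh randomness, and a change of temperature supplies none. The purpose of this paper is to show that weak chaos in temperature is nevertheless a general fact. It needs no formula for the free energy, no symmetry and no convexity, and we prove it down to the scale $n^{-1/2+\eps}$. The scale $n^{-1/2}$ is the one suggested by the level crossing picture of \cite{KM}.

Let $\Omega$ be a finite set and $\Sigma=\{-1,+1\}^n\times\Omega$. A configuration $\sigma\in\Sigma$ consists of spins $\sigma_1,\ldots,\sigma_n$ and a coordinate $\omega\in\Omega$ that can hold any further degrees of freedom. Write $\sigma^{(i)}$ for $\sigma$ with the $i$th spin reversed. We fix $L\geq 1$ and consider arbitrary functions $H_1,H_2:\Sigma\to\Reals$ such that
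\begin{equation}
|H_j(\sigma)-H_j(\sigma^{(i)})|\leq 2L \quad\mbox{for all } \sigma\in\Sigma,\ i\leq n.
\label{flip}
\end{equation}
Let $g=(g_i)_{i\leq n}$ be independent standard Gaussian variables. For $\beta_1,\beta_2\in[1/L,L]$ define the Gibbs measures
\begin{equation}
G_j(\sigma)=\frac{1}{Z_j}\exp\beta_j\Bigl(H_j(\sigma)+\sum_{i\leq n}g_i\sigma_i\Bigr),
\qquad\mbox{and put}\quad \delta=|\beta_1-\beta_2|.
\label{Gibbs}
\end{equation}
A change of temperature is the case $H_1=H_2$. By allowing $H_1\neq H_2$ we also cover a change in the strength of the field. We write $\la\cdot\ra_j$ for the average under $G_j$ and $\la\cdot\ra$ for the average over $(\sigma,\rho)$ under $G_1\times G_2$. The overlap is $R=n^{-1}\sum_{i\leq n}\sigma_i\rho_i$.

\smallskip
\noindent
\textbf{Weak chaos.} Our main result is uniform over all Hamiltonians that satisfy (\ref{flip}).

\begin{theorem}\label{ThW}
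For all $L\geq 1$ and $\eps,\eta>0$ there is $K=K(L,\eps,\eta)$ such that $n\delta^{2+\eps}\geq K$ implies
\[
\e\bigl\la (R-\la R\ra)^2\bigr\ra\leq\eta .
\]
\end{theorem}

\noindent
The Gaussian variables may also sit on the bonds. For an edge $e=\{x,y\}$ write $\sigma_e=\sigma_x\sigma_y$.

\begin{theorem}\label{ThB}
Consider a graph with $n$ edges and degrees at most $L$, and let $H_1,H_2$ be functions of its spins that satisfy the bound (\ref{flip}) at every vertex. Let $G_j$ be proportional to $\exp\beta_j(H_j(\sigma)+\sum_e g_e\sigma_e)$, where the $g_e$ are independent standard Gaussian and $\beta_j\in[1/L,L]$. Then Theorem \ref{ThW} holds with $R$ replaced by the bond overlap $Q=n^{-1}\sum_e\sigma_e\rho_e$.
\end{theorem}

\noindent
\textit{Example 1.} In the Gaussian Edwards-Anderson model on a box of side $\ell$ in $\mathbb{Z}^d$, with free, periodic or fixed boundary conditions and any constant field, $Q$ concentrates around $\la Q\ra$ when $\delta\geq \ell^{-d/2+\eps}$. Thermal fluctuations of the bond overlap, if this model has any, do not survive such a change of temperature.

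\smallskip
\noindent
\textit{Example 2.} Let $H=H_1=H_2$ be random and independent of $g$, and let $2L_i$ be the largest change of $H$ under a flip of $\sigma_i$. Suppose that $n^{-1}\sum_i\p(L_i>L)\to0$ as $L\to\infty$, uniformly in $n$. We may move the spins with $L_i>L$ into $\Omega$ and condition on $H$ and on their fields. Theorem \ref{ThW} then gives $\e\la(R-\la R\ra)^2\ra\to0$ whenever $\delta\geq n^{-1/2+\eps}$ and $\beta_1,\beta_2$ stay in a compact subset of $(0,\infty)$. After rescaling, this applies to the Edwards-Anderson model with any law of i.i.d.\ couplings, to diluted $p$-spin models, and to sparse random $K$-SAT and Max-Cut, each in a Gaussian field of any fixed positive strength.

\smallskip
\noindent
\textit{Example 3.} In this generality $\la R\ra$ cannot be replaced by a constant. Let $\Omega=\{-1,+1\}$ and $H_1=H_2=\omega\sum_i\sigma_i$. Under $G_j$ the coordinate $\omega$ follows the sign of $\sum_i a_{\beta_j}(g_i)$, where
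\begin{equation}
a_\beta(x)=\artanh(\tanh\beta\,\tanh\beta x).
\label{abeta}
\end{equation}
For fixed $\beta_1\neq\beta_2$ the functions $a_{\beta_1}$ and $a_{\beta_2}$ are not proportional. By the central limit theorem, the two signs agree and disagree with probabilities bounded away from zero, and $R$ has different limits in the two cases.

\smallskip
The next result shows that the exponent $1/2$ is the right one.

\begin{theorem}\label{ThO}
Let $H_1=H_2=H$ and write $G_\beta$ for the measure (\ref{Gibbs}) at inverse temperature $\beta$. For every $\delta>0$,
\begin{equation}
\int_0^\infty\e\|G_{\beta+\delta}-G_\beta\|_{\rm TV}^2\,d\beta\leq\delta^2(\max H-\min H+2n).
\label{TV}
\end{equation}
Moreover, for every positive sequence $\delta_n=o(n^{-1/2})$ there are Hamiltonians satisfying (\ref{flip}) with $L=3$, and numbers $\beta_n\in[1,2]$, such that $\liminf_{n}\e\la(R-\la R\ra)^2\ra>0$ at the inverse temperatures $\beta_n$ and $\beta_n+\delta_n$.
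\end{theorem}

\noindent
\textbf{Stronger forms of chaos.} We first compare the two kinds of perturbation. Let $g^t$ be obtained from $g$ by resampling each coordinate independently with probability $t$, and let $\la\cdot\ra_t$ be the average under $G_1\times G_2$ when $G_1$ is built from $g^t$ and $G_2$ from $g$. Let $q_j(t)$ be the expected overlap between two copies of the system $j$ with fields $g^t$ and $g$.

\begin{theorem}\label{ThC}
In the setting (\ref{flip}), (\ref{Gibbs}), for all $\eps,\eta>0$ there is $K=K(L,\eps,\eta)$ such that for every $n$ and $0\leq t\leq\delta^{2+\eps}/K$,
\[
\bigl|\e\la R\ra-\e\la R\ra_t\bigr|\leq\eta
\quad\mbox{and}\quad
\bigl|\e\la R\ra\bigr|\leq\sqrt{q_1(t)q_2(t)}+\eta .
\]
\end{theorem}

\noindent
Thus, as far as the mean overlap can tell, a change of temperature by $\delta$ already contains a resampling of the field at a rate of order $\delta^{2+\eps}$. The second bound is a counterpart of the bound $\sqrt{c_1c_2}$ in \cite{CP13}, with $q_j(t)$ in place of the bottom of the support of the Parisi measure.

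Parisi and Rizzo \cite{PR} predicted temperature chaos on random graphs of finite connectivity by a replica computation. We prove it for prescribed bounded degrees and Gaussian couplings, and in particular on random regular graphs.

\begin{theorem}\label{ThS}
Fix $\Delta\geq1$ and distinct $\beta_1,\beta_2\in(0,\infty)$. For each $N$, choose a simple graph on $N$ vertices uniformly among those with a prescribed sequence of degrees in $\{1,\ldots,\Delta\}$. Let $G_j$ be proportional to $\exp\beta_j\sum_eg_e\sigma_e$, with independent standard Gaussian couplings. Then
\[
\lim_{N\to\infty}\e\Bigl\la\Bigl(\frac1N\sum_{x\leq N}\sigma_x\rho_x\Bigr)^2\Bigr\ra=0 .
\]
\end{theorem}

\noindent
Our results do not cover the Sherrington-Kirkpatrick model, where (\ref{flip}) fails, or models whose only disorder is discrete.

The proofs start from the observation that a Gibbs average, as a function of one variable $g_i$, is meromorphic with the imaginary period $\ii\pi/\beta$. This period records the temperature. We use it to construct a linear operator in one variable, of norm at most of order $\delta^{-1-\eps}$, that nearly annihilates the observables of the first system and nearly fixes those of the second. Applying this operator weakly in many variables at once yields Proposition \ref{Prop} below, which takes the place of the coupled identities of \cite{CP13}.

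\section{A decoupling inequality for coupled systems.}

Throughout, inverse temperatures lie in $[1/L,L]$, and $C$ denotes constants that depend only on $L$. Let $\gamma$ be the standard Gaussian measure on $\Reals$ and let $L_0^2$ be the space of real functions in $L^2(\gamma)$ with mean zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for inner products and norms in $L^2(\gamma)$ and $L^2(\gamma^{\otimes n})$. Define a union of horizontal segments and a truncated distance to it,
\[
\PP_\beta=\Bigl\{x+\frac{\ii\pi(2m+1)}{2\beta}: |x|\leq L,\ m\in\mathbb{Z}\Bigr\},
\qquad d_\beta(z)=\min\bigl(1,{\rm dist}(z,\PP_\beta)\bigr).
\]
Let $\A_\beta$ be the set of holomorphic functions $h$ on $\Complex\setminus\PP_\beta$ that are real on $\Reals$ and satisfy
\[
h(z+\ii\pi/\beta)=h(z),\qquad |h(z)|\leq d_\beta(z)^{-2}.
\]
On the real line $|h|\leq L^2$ and, by Cauchy's estimate, $|h'|\leq C$. The set $\A_\beta^0=\{h-\int h\,d\gamma: h\in\A_\beta\}$ is a convex symmetric subset of the ball of radius $L^2$ in $L_0^2$.

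Let $P_if$ be $f$ minus its average over $g_i$. We call $f\in L^2(\gamma^{\otimes n})$ \emph{$\beta$-regular} if, for every $i$ and all values of the other variables, $P_if$ belongs to $\A_\beta^0$ as a function of $g_i$. Put
\begin{equation}
F_j=\log Z_j-\sum_{i\leq n}\log\cosh\beta_jg_i .
\label{F}
\end{equation}

\begin{lemma}\label{Lem1}
There is $c=c(L)>0$ such that $c\la\varphi\ra_j$, $c\la\varphi\ra_j\la\varphi'\ra_j$ and $cF_j$ are $\beta_j$-regular for all $\varphi,\varphi':\Sigma\to[-1,1]$.
\end{lemma}

\noindent\textbf{Proof.}
We drop the index $j$ and fix all variables except $x=g_i$. Splitting the sum according to $\sigma_i$ gives $Z=Z_+e^{\beta x}+Z_-e^{-\beta x}$. By (\ref{flip}), $Z_+/Z_-=e^{2\beta\kappa}$ with $|\kappa|\leq L$. Therefore
\begin{equation}
\la\varphi\ra=a+b\tanh\beta(x+\kappa),\qquad
F={\rm const}+\beta\int_0^\kappa\tanh\beta(x+u)\,du,
\label{onevar}
\end{equation}
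where $|a|,|b|\leq1$. For $|u|\leq L$ the function $\tanh\beta(z+u)$ has period $\ii\pi/\beta$, has its poles in $\PP_\beta$, and is bounded by $C/d_\beta(z)$.
\qed

\medskip
The next lemma says that two such classes can be close only near the constants.

\begin{lemma}\label{Lem2}
For all $\eps,\eta>0$ there is $c=c(L,\eps,\eta)>0$ with the following property. If $\delta=|\beta_1-\beta_2|>0$, $h_j\in\A^0_{\beta_j}$ and $\|h_1-h_2\|\leq c\,\delta^{1+\eps}$, then $\|h_2\|\leq\eta$.
\end{lemma}

\noindent\textbf{Proof.}
Suppose not. Then there are $\beta_{j,m}$ with $\delta_m=|\beta_{1,m}-\beta_{2,m}|>0$ and functions $h_{j,m}\in\A_{\beta_{j,m}}$ such that $h_{2,m}$ has variance at least $\eta^2$, while
\[
u_m=h_{1,m}-h_{2,m}-\int(h_{1,m}-h_{2,m})\,d\gamma
\]
satisfies $\|u_m\|\leq\delta_m^{1+\eps}/m$. By Montel's theorem we may assume that $\beta_{j,m}\to\beta_j$ and that $h_{j,m}\to h_j\in\A_{\beta_j}$ locally uniformly off $\PP_{\beta_j}$. By dominated convergence, $h_1-h_2$ is constant on $\Reals$ and $h_2$ is not. Hence neither function is constant.

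Suppose first that $\beta_1\neq\beta_2$. By symmetry we may take $\beta_1<\beta_2$. The difference $h_1-h_2$ is constant on the connected set $\Complex\setminus(\PP_{\beta_1}\cup\PP_{\beta_2})$. The segment of $\PP_{\beta_2}$ at height $\pi/(2\beta_2)$ lies in the strip $|\im z|<\pi/(2\beta_1)$, where $h_1$ is holomorphic. So $h_2$ extends holomorphically across this segment and, by periodicity, across all of $\PP_{\beta_2}$. The extension is entire, has an imaginary period, and is bounded for $|\re z|\geq L+1$. By Liouville's theorem it is constant, a contradiction.

Now suppose that $\beta_1=\beta_2$, so that $\delta_m\to0$. The functions $u_m$ are holomorphic for $\re z>L$ and bounded by $M=2+2L^2$ for $\re z\geq L+1$. Consider the upper half-disc with radius $r$ and center $x_0=L+1+r$, and the rectangle
\[
W=\{z: |\re z-x_0|\leq1,\ 1\leq\im z\leq2+\pi L\}.
\]
Let $\nu_z$ be the harmonic measure of the half-disc seen from $z$, let $I$ be its diameter, and put $\theta(z)=\nu_z(I)$. By scaling, $\theta\to1$ uniformly on $W$ as $r\to\infty$. Fix $r$ such that $\theta\geq\theta_0>1/(1+\eps)$ on $W$. On $I$ the measure $\nu_z$ is dominated by the harmonic measure of the half-plane, whose density is at most $1/(\pi\im z)$. Thus $\nu_z\leq C_r\gamma$ on $I$ for $z\in W$. The function $\log(|u_m|/M)$ is subharmonic and nonpositive, so Jensen's inequality gives
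\[
\log\frac{|u_m(z)|}{M}\leq\int_I\log\frac{|u_m|}{M}\,d\nu_z
\leq\theta(z)\log\frac{C_r\|u_m\|}{M\theta_0}.
\]
Since $(1+\eps)\theta_0>1$, we conclude that $\sup_W|u_m|=o(\delta_m)$.

Let $p_j=\ii\pi/\beta_{j,m}$. If $z\in W$ and $\im z\leq2$ then $z+p_1\in W$, and the two periodicities give
\[
h_{2,m}(z+p_1-p_2)-h_{2,m}(z)=h_{2,m}(z+p_1)-h_{2,m}(z)=u_m(z)-u_m(z+p_1)=o(\delta_m).
\]
Here $p_1-p_2\to0$ and $|p_1-p_2|\geq\pi\delta_m/L^2$. Dividing by $p_1-p_2$, we get $h_2'(z)=0$ on a set with nonempty interior. So $h_2$ is constant, again a contradiction.
\qed

\medskip
By duality, this estimate produces an operator that separates the two temperatures.

\begin{lemma}\label{Lem3}
For all $\eps,\eta>0$ there is $K=K(L,\eps,\eta)$ such that, whenever $\delta>0$, some linear operator $\Xi:L_0^2\to L_0^2$ of norm at most $K\delta^{-1-\eps}$ satisfies
\[
\|\Xi h\|\leq\eta\ \mbox{ for } h\in\A_{\beta_1}^0,
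\qquad
\|h-\Xi h\|\leq\eta\ \mbox{ for } h\in\A_{\beta_2}^0 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $v_1,v_2,\ldots$ be the normalized Hermite polynomials of positive degree. For $h\in\A^0_\beta$ we have $\sum_l l\,(h,v_l)^2=\|h'\|^2\leq C$. So there is $s=s(L,\eta)$ such that $h$ is within $\eta/2$ of its projection on the span of $v_1,\ldots,v_s$. Put $\eta'=\eta/(2\sqrt s)$, take $c$ from Lemma \ref{Lem2} for $\eps$ and $\eta'$, and let $M=L^2c^{-1}\delta^{-1-\eps}$.

Let $X_j$ be the linear span of $\A^0_{\beta_j}$ and let $|\cdot|_j$ be the Minkowski functional of $\A^0_{\beta_j}$. If $h_j\in\A_{\beta_j}^0$ then either $\|h_2\|\leq\eta'$ or $M\|h_2-h_1\|\geq L^2\geq\|h_2\|$. By homogeneity,
\[
\|h_2\|\leq\eta'\bigl(|h_1|_1+|h_2|_2\bigr)+M\|h_2-h_1\|\quad\mbox{for all } h_j\in X_j .
\]
Fix $l\leq s$. The functional $(h_1,h_2,h_2-h_1)\mapsto(v_l,h_2)$ is defined on a subspace of $X_1\times X_2\times L_0^2$, and it is dominated by the seminorm $(h_1,h_2,h)\mapsto\eta'(|h_1|_1+|h_2|_2)+M\|h\|$. Extend it by the Hahn-Banach theorem, and let $\xi_l\in L_0^2$ represent the restriction of the extension to the third factor. Then $\|\xi_l\|\leq M$ and
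\[
\bigl|(v_l,h_2)-(\xi_l,h_2-h_1)\bigr|\leq\eta'\bigl(|h_1|_1+|h_2|_2\bigr).
\]
Taking $h_2=0$ and then $h_1=0$, we find $|(\xi_l,h)|\leq\eta'$ on $\A^0_{\beta_1}$ and $|(v_l-\xi_l,h)|\leq\eta'$ on $\A^0_{\beta_2}$. The operator $\Xi h=\sum_{l\leq s}(\xi_l,h)v_l$ has norm at most $M\sqrt s$ and has the required properties.
\qed

\medskip
We now pass to $n$ variables, using the spectral point of view on noise from \cite{BKS} and \cite{Ch09}. Every $f\in L^2(\gamma^{\otimes n})$ has the orthogonal Efron-Stein decomposition $f=\sum_Sf^S$ over $S\subseteq\{1,\ldots,n\}$. Here $f^S\in(L_0^2)^{\otimes S}$ depends only on $(g_i)_{i\in S}$ and has mean zero in each of these variables, and $P_if=\sum_{S\ni i}f^S$. We write $f^{\leq k}=\sum_{|S|\leq k}f^S$. If $O$ is an operator on $L_0^2$ and $i\in S$, then $O_i$ denotes its action in the variable $g_i$ on $(L_0^2)^{\otimes S}$.

\begin{proposition}\label{Prop}
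For all $\eps,\eta>0$ there is $K=K(L,\eps,\eta)$ with the following property. If $\delta>0$, $k\geq K\delta^{-2-\eps}$, $f_j$ is $\beta_j$-regular for $j=1,2$, and $O$ is a bounded operator on $L_0^2$, then
\[
\sum_{|S|>k}\,\sum_{i\in S}\bigl|(O_if_1^S,f_2^S)\bigr|\leq\eta\,\|O\|\,n .
\]
\end{proposition}

\noindent\textbf{Proof.}
Let $\alpha\in(0,1)$, and take $\Xi$ from Lemma \ref{Lem3} with $\eps/2$ and $\alpha$ in place of $\eps$ and $\eta$. Put $B=\Xi^*\Xi$, and choose $K$ so that $k\geq K\delta^{-2-\eps}$ implies $\|B\|\leq\alpha k$. Applying the one-variable bounds to $P_if_j$ with the other variables fixed, and summing over $i$, we obtain
\begin{equation}
\sum_S|S|\,\|f_j^S\|^2\leq L^4n,\quad
\sum_S\sum_{i\in S}\|\Xi_if_1^S\|^2\leq\alpha^2n,\quad
\sum_S\sum_{i\in S}\|(1-\Xi_i)f_2^S\|^2\leq\alpha^2n .
\label{three}
\end{equation}
For $|S|>k$ and $i\in S$ define, on $(L_0^2)^{\otimes S}$,
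\[
B_S=\frac{1}{\alpha|S|}\sum_{l\in S}B_l,\qquad
T_{S,i}=\exp\Bigl(-\frac{1}{\alpha|S|}\sum_{l\in S\setminus\{i\}}B_l\Bigr).
\]
The operators $B_l$ are nonnegative and commute. The operator $T_{S,i}$ is a self-adjoint contraction that does not act on $g_i$, so it commutes with $\Xi_i$ and $O_i$. In the rest of the proof, sums run over $|S|>k$ and $i\in S$.

We claim that $T_{S,i}$ nearly fixes $f_1^S$ and nearly annihilates $f_2^S$. Since $(1-e^{-x})^2\leq x$ for $x\geq0$, we have $(1-T_{S,i})^2\leq B_S$. By (\ref{three}),
\begin{equation}
\sum_{S,i}\|(1-T_{S,i})f_1^S\|^2\leq\sum_S|S|\,(f_1^S,B_Sf_1^S)
=\frac1\alpha\sum_{S,i}\|\Xi_if_1^S\|^2\leq\alpha n .
\label{fix}
\end{equation}
Next, $\|B\|\leq\alpha|S|$ gives $T_{S,i}^2\leq e^2e^{-2B_S}$. Using $xe^{-2x}\leq1/(2e)$, for each $S$ we get
\[
\sum_{i\in S}\|\Xi_iT_{S,i}f_2^S\|^2=\sum_{i\in S}(f_2^S,B_iT_{S,i}^2f_2^S)
\leq e^2\alpha|S|\,(f_2^S,B_Se^{-2B_S}f_2^S)\leq\frac e2\,\alpha|S|\,\|f_2^S\|^2 .
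\]
Since $T_{S,i}=T_{S,i}(1-\Xi_i)+\Xi_iT_{S,i}$, this and (\ref{three}) yield
\begin{equation}
\sum_{S,i}\|T_{S,i}f_2^S\|^2\leq2\alpha^2n+e\alpha L^4n .
\label{kill}
\end{equation}
Finally,
\[
(O_if_1^S,f_2^S)=\bigl(O_i(1-T_{S,i})f_1^S,f_2^S\bigr)+\bigl(O_if_1^S,T_{S,i}f_2^S\bigr).
\]
By the Cauchy-Schwarz inequality and (\ref{three})--(\ref{kill}), the sum in the statement is at most $C\sqrt\alpha\,\|O\|\,n$. It remains to take $\alpha$ small.
\qed

\section{Proof of the main results.}

We will use the Ornstein-Uhlenbeck operator $\LL_i=g_i\partial_i-\partial_i^2$. It multiplies a product of Hermite polynomials by its degree in $g_i$. Hence it commutes with the maps $f\mapsto f^S$, and $(\partial_if,\partial_if')=(\LL_if,f')$. Let $m_i^j=\la\sigma_i\ra_j$. The first two derivatives in $g_i$ of $m_l^j$ and of $F_j$ are bounded, so
\begin{equation}
\|\LL_im_l^j\|\leq C,\qquad\|\LL_iF_j\|\leq C .
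\label{OU}
\end{equation}

\noindent
\textbf{Proof of Theorem \ref{ThW}.}
With $c_{il}^j=\la\sigma_i\sigma_l\ra_j-m_i^jm_l^j$ we have
\begin{equation}
\e\bigl\la(R-\la R\ra)^2\bigr\ra
=\frac1{n^2}\sum_{i,l}\Bigl[\bigl(c_{il}^1,\la\sigma_i\sigma_l\ra_2\bigr)+\bigl(m_i^1m_l^1,c_{il}^2\bigr)\Bigr].
\label{var}
\end{equation}
By Lemma \ref{Lem1}, each inner product has the form $(f_1,f_2)$, where $f_j/C$ is $\beta_j$-regular. Let $\alpha\in(0,1)$ and $k=\alpha n$. If $n\delta^{2+\eps}$ is large enough, Proposition \ref{Prop} applies with $O$ the identity and $\alpha^2$ in place of $\eta$. It gives
\begin{equation}
\sum_{|S|>k}|(f_1^S,f_2^S)|\leq\frac{C\alpha^2n}{k}=C\alpha .
\label{high}
\end{equation}

The small sets are handled by a spectral version of the estimate behind weak chaos in disorder \cite{Ch09}, \cite{CP13}. Fix $j$ and $l$, and let $w_i$ be the sum of $(m_l^j)^S$ over $S\ni i$ with $|S|\leq k+1$. Then $\sum_i\|w_i\|^2\leq k+1$. We have $\beta_jc_{il}^j=\partial_im_l^j$. The derivative $\partial_i$ annihilates a component with $i\notin S$, and maps one with $i\in S$ into the components $S$ and $S\setminus\{i\}$. Therefore, by (\ref{OU}),
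\[
\beta_j^2\bigl\|(c_{il}^j)^{\leq k}\bigr\|^2\leq\|\partial_iw_i\|^2=(w_i,\LL_im_l^j)\leq C\|w_i\| .
\]
It follows that $n^{-1}\sum_i\|(c_{il}^j)^{\leq k}\|\leq C((k+1)/n)^{1/4}$. Together with (\ref{high}), this bounds (\ref{var}) by $C\alpha+C(\alpha+1/n)^{1/4}$. Choose $\alpha$ small and then $K$ large, noting that $n\geq KL^{-2-\eps}$.
\qed

\medskip
\noindent
\textbf{Proof of Theorem \ref{ThB}.}
Split the edges into at most $2L$ matchings, and choose an endpoint $x_e$ of each edge $e$. Given $b>0$, call $e$ \emph{active} if $|g_{e'}|\leq b$ for all other edges $e'$ at $x_e$.

Let $A$ be the set of active edges of one matching. It is determined by the absolute values of the couplings outside that matching. Condition on $A$ and on the couplings outside $A$; those in $A$ remain independent standard Gaussian. Use $(\sigma_e)_{e\in A}$ as spins, and put the spins at all vertices other than $(x_e)_{e\in A}$ into $\omega$. In these coordinates, reversing $\sigma_e$ means reversing $\sigma_{x_e}$. Thus $H_j+\sum_{e\notin A}g_e\sigma_e$ satisfies (\ref{flip}) with $L(1+b)$ in place of $L$, and we are in the setting (\ref{Gibbs}).

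Let $[X]=(\e\la(X-\la X\ra)^2\ra)^{1/2}$, which is a seminorm. Let $K'$ be the constant of Theorem \ref{ThW} for $L(1+b)$, $\eps$ and $\alpha^2$. Either $|A|<K'\delta^{-2-\eps}$ or that theorem applies conditionally. Hence
\[
\Bigl[\,\sum_{e\in A}\sigma_e\rho_e\Bigr]\leq\alpha n+K'\delta^{-2-\eps}.
\]
The number of inactive edges has second moment at most $n^2L\,\p(|g_e|>b)$. Summing over the matchings,
\[
[Q]\leq\bigl(L\,\p(|g_e|>b)\bigr)^{1/2}+2L\Bigl(\alpha+\frac{K'}{n\delta^{2+\eps}}\Bigr).
\]
Choose $b$ large, then $\alpha$ small, and then $K$ large.
\qed

\medskip
\noindent
\textbf{Proof of Theorem \ref{ThO}.}
Let $U(\beta)$ be the mean of $H+\sum_ig_i\sigma_i$ under $G_\beta$. The two relative entropies between $G_\beta$ and $G_{\beta+\delta}$ add up to $\delta(U(\beta+\delta)-U(\beta))$, and by Pinsker's inequality this bounds the squared total variation distance. The function $U$ is nondecreasing, with total increase at most $\max H-\min H+2\sum_i|g_i|$. Integrating in $\beta$ and taking expectations proves (\ref{TV}).

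The example is a random energy model with random entropies, in the spirit of \cite{KM}. Let $\Omega$ be a Poisson process on $\{-1,+1\}^n$, independent of $g$, whose intensity is $e^{\lambda n}$ times the uniform probability. Here $\lambda\in(0,1/16)$ is a small constant. Put $H=\sum_i\omega_i\sigma_i$. With probability tending to one, $\Omega$ is nonempty and any two of its points differ in at least $n/4$ coordinates, because the expected number of closer pairs is at most $e^{2\lambda n-n/8}$. Also with probability tending to one, at least $n/4$ of the $|g_i|$ exceed $1$ and at most $n/8$ exceed $2$. Fix such a $g$ and $\beta\in[1,2]$. The constants $c,C>0$ below are uniform in both.

The weight of $\omega$ under $G_\beta$ is proportional to $\exp\sum_i\omega_ia_i$, where $a_i=a_\beta(g_i)$ is given by (\ref{abeta}). We have $|a_i|\leq2$, and $\Lambda(\zeta)=\sum_i\log\cosh\zeta a_i$ satisfies $cn\leq\Lambda''\leq Cn$ on $[0,1]$. So, for small $\lambda$ and large $n$, there is $\zeta\in[c,1/2]$ with
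\[
\zeta\Lambda'(\zeta)-\Lambda(\zeta)=\lambda n-\tfrac12\log n .
\]
The points $x_\omega=\sum_i\omega_ia_i-\Lambda'(\zeta)$ form a Poisson process of intensity $\sqrt n\,e^{-\zeta x}\nu(dx)$. Here $\nu$ is the law of $x_\omega$ under the product measure proportional to $e^{\zeta x_\omega}$. It is the law of a centered sum of bounded independent variables with variance $\Lambda''(\zeta)$. By the Berry-Esseen theorem, $\sqrt n\,\nu([x,x+1])\leq C$ for all $x$, and $\sqrt n\,\nu([0,M])\geq1$ for a large constant $M$.

Hence the intensity of $[0,\infty)$ is at most $C$, that of $[0,M]$ is at least $c$, and $\sum_{x_\omega<0}e^{x_\omega}$ has mean at most $C$. With probability at least $c$, there are exactly two points in $[0,M]$, none above $M$, and this sum is at most $2C$. On this event two words $\omega,\omega'$ have Gibbs weights at least $c$.

Given $\omega$, the mean of $\sigma_i$ is $m_i^\omega=\tanh\beta(\omega_i+g_i)$. If $\omega$ and $\omega'$ differ in $n/4$ coordinates, then $|m^\omega-m^{\omega'}|^2\geq cn$. So two of the numbers $m^\omega\cdot m^\omega/n$, $m^\omega\cdot m^{\omega'}/n$, $m^{\omega'}\cdot m^{\omega'}/n$ differ by at least $c$. These are conditional means of $R$ on events of $G_\beta^{\otimes2}$-measure at least $c$. Thus the expected thermal variance of $R$ at the pair $(\beta,\beta)$ is at least $c$.

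By (\ref{TV}), replacing the second inverse temperature by $\beta+\delta_n$ changes the average of this variance over $\beta\in[1,2]$ and $\Omega$ by $o(1)$. It remains to select $\beta_n$ and a realization of $\Omega$ that do at least as well as the average.
\qed

\medskip
\noindent
\textbf{Proof of Theorem \ref{ThC}.}
We have
\[
\e\la R\ra_t=\frac1n\sum_i\e\,m_i^1(g^t)m_i^2(g)=\frac1n\sum_i\sum_S(1-t)^{|S|}\bigl((m_i^1)^S,(m_i^2)^S\bigr).
\]
By the Cauchy-Schwarz inequality, $|\e\la R\ra_t|\leq\sqrt{q_1(t)q_2(t)}$. So it is enough to prove the first assertion, and we may assume that $\delta>0$.

In the $i$th term we leave $g_i$ unresampled, at a cost of at most $2t$, and decompose $m_i^j$ with respect to the other variables only. By (\ref{F}), its component on a nonempty set $S'\not\ni i$ equals $\beta_j^{-1}\partial_iF_j^{S'\cup\{i\}}$. For any integer $k\geq1$, the sets with $|S'|<k$ contribute at most $tk$ to the difference. Hence
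\[
\bigl|\e\la R\ra-\e\la R\ra_t\bigr|\leq(k+2)t+\frac{L^2}{n}\sum_{|S|>k}\sum_{i\in S}\bigl|(\LL_iF_1^S,F_2^S)\bigr| .
\]
Split $\LL_i$ according to whether the degree in $g_i$ is at most $s$ or larger. By (\ref{OU}), the second part contributes at most $C/s$. The first part is an operator of norm $s$. By Lemma \ref{Lem1} and Proposition \ref{Prop}, it contributes at most $\eta/3$ when $k=\lceil K'\delta^{-2-\eps}\rceil$ for a suitable $K'=K'(L,\eps,\eta,s)$. Choose $s$ with $C/s\leq\eta/3$, and then $K$ so large that $(k+2)t\leq\eta/3$.
\qed

\medskip
For Theorem \ref{ThS} we need a statement about deterministic multigraphs with Gaussian couplings and no field. Loops and double edges count as cycles. Let $\mu_e^j$ be the Gibbs average of $\sigma_e$ at inverse temperature $\beta_j$ in the multigraph with $e$ deleted.

\begin{lemma}\label{Lem4}
Fix $\Delta$, distinct $\beta_1,\beta_2>0$, odd positive integers $r_1,r_2$, and $\eta>0$. There are $\ell\geq1$ and $\alpha>0$ with the following property. If a multigraph has $n$ edges, degrees at most $\Delta$, and at most $\alpha n$ edges on cycles of length at most $\ell$, then
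\[
\sum_e\bigl|\e\,(\mu_e^1)^{r_1}(\mu_e^2)^{r_2}\bigr|\leq\eta n .
\]
\end{lemma}

\noindent\textbf{Proof.}
We may assume that $\eta\leq 1$. Loops do not affect the Gibbs measures and contribute at most $\alpha n$, so we discard them. Let $F_j=\log Z_j-\sum_e\log\cosh\beta_jg_e$, and let $D_e$ be the projection on functions that are odd in $g_e$. Then $|D_eF_1|\leq\beta_1|g_e|$.

We start with a variance bound, by the gauge argument of \cite{Ch23} and \cite{CKS}. Given the absolute values of the couplings, expand $F_1=\sum_W\hat F(W)\prod_{e\in W}{\rm sign}(g_e)$ over sets of edges $W$. Reversing all couplings at a vertex leaves $F_1$ unchanged, so $\hat F(W)=0$ unless all degrees in $W$ are even. A nonempty set of this kind either has more than $\ell$ edges or contains a cycle of length at most $\ell$. Therefore
\begin{equation}
V:=\e\sum_{W\neq\emptyset}\hat F(W)^2
\leq\sum_e\Bigl(\frac1\ell+I(e\mbox{ lies on such a cycle})\Bigr)\e(D_eF_1)^2
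\leq\beta_1^2\Bigl(\frac1\ell+\alpha\Bigr)n .
\label{super}
\end{equation}

Define matchings and active edges as in the proof of Theorem \ref{ThB}, with $b$ so large that the inactive edges contribute at most $\eta n/5$. Fix one matching, and condition on its active set $A$ and on the couplings outside $A$. Until the last paragraph, expectations and decompositions refer to $(g_e)_{e\in A}$. We are in the setting (\ref{Gibbs}) for some $L=L(\Delta,b,\beta_1,\beta_2)$. For $e\in A$, (\ref{onevar}) shows that $|\mu_e^j|\leq\tanh\beta_jL$ and that, as a function of $g_e$,
\[
F_j={\rm const}+\log(1+\mu_e^j\tanh\beta_jg_e).
\]

Consider the functions $\mu\mapsto\int u(x)\log(1+\mu\tanh\beta_jx)\,d\gamma(x)$ on $|\mu|\leq\tanh\beta_jL$, where $u$ is bounded and odd. They form a linear space whose uniform closure contains $\artanh(\mu y)$ for each $y\in(0,1)$. Expanding at $y=0$, we see that the closure contains every odd power of $\mu$. Choose $u_j$ that approximates $\mu^{r_j}$ within $\eta/15$, and let $Oh=(u_1,h)u_2$. Then for $e\in A$,
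\[
\Bigl|\e\,(\mu_e^1)^{r_1}(\mu_e^2)^{r_2}-\sum_{S\ni e}(O_eF_1^S,F_2^S)\Bigr|\leq\frac\eta5 .
\]
By Lemma \ref{Lem1} and Proposition \ref{Prop}, there is $k$, not depending on the graph, such that the sets with $|S|>k$ contribute at most $\eta|A|/5$ to the sum over $e\in A$.

Since $u_1$ is odd, $O_e=O_eD_e$. So the remaining sets contribute at most
\begin{equation}
\|O\|\Bigl(\sum_{e\in A}\|D_eF_1^{\leq k}\|^2\Bigr)^{1/2}\Bigl(\sum_{e\in A}\|P_eF_2\|^2\Bigr)^{1/2}
\leq C\|O\|\,(kV_An)^{1/2}.
\label{low}
\end{equation}
Here $V_A=\|DF_1\|^2$ and $D=1-\prod_{e\in A}(1-D_e)$, and we used that $\sum_{e\in A}D_e\leq|S|\,D$ on $(L_0^2)^{\otimes S}$.

The quantity $V_A$ is the mean variance of $F_1$ over the signs in $A$. Since $A$ depends only on absolute values, the average of $V_A$ over the conditioning is at most $V$. By (\ref{super}), the sum over all matchings of the averages of (\ref{low}) is at most $\eta n/5$ when $\ell$ is large and $\alpha\leq\eta/5$ is small. Adding the five contributions proves the lemma.
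\qed

\medskip
\noindent
\textbf{Proof of Theorem \ref{ThS}.}
In the configuration model the half-edges are paired uniformly at random. For our degrees the result is simple with probability bounded away from zero \cite{Janson}, and it is then uniform. As the squared overlap is nonnegative, it suffices to treat the configuration model. Let $n\geq N/2$ be its number of edges.

We first create some unpaired half-edges. Fix an integer $M\geq1$, choose $M$ edges at random, and condition their couplings to satisfy $|g_e|\leq N^{-1/2}$. The new law of the couplings has density $\binom XM/\bigl(\binom nMp^M\bigr)$ with respect to the old one, where $p=\p(|g_e|\leq N^{-1/2})$ and $X$ is the number of such small couplings. Since $np\to\infty$, this density tends to one in probability, and hence in $L^1$. Deleting the $M$ edges then changes the Hamiltonian by at most $MN^{-1/2}$. So, up to an error $o(1)$, we may use a uniform pairing that leaves $2M$ half-edges unpaired. In this model we will show that for every $\eta>0$ there is $C_\eta$, not depending on $M$, such that
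\begin{equation}
\limsup_{N\to\infty}\,\max_{x\neq y}\,\bigl|\e\la\sigma_x\sigma_y\ra_1\la\sigma_x\sigma_y\ra_2\bigr|\leq\eta+\frac{C_\eta}{\sqrt M}.
\label{goal}
\end{equation}
Letting $M\to\infty$ and then $\eta\to0$ will finish the proof.

Fix $x\neq y$ and let $d$ be the degree of $x$. With probability $1-o(1)$ all half-edges at $x$ are paired with half-edges at other vertices, and we condition on this. Removing $x$ leaves a uniform pairing on the other vertices with $d+2M$ unpaired half-edges. List first the $d$ former partners of the half-edges at $x$ and then the others in random order, and let $z_1,\ldots,z_{d+2M}$ be their vertices. Given the remaining graph and its couplings, this list is exchangeable. Let $\la\cdot\ra'$ denote Gibbs averages on the remaining graph, and let $g_1,\ldots,g_d$ be the couplings at $x$. Then
\[
\la\sigma_x\sigma_y\ra_j=\frac{\la\sigma_y\sinh\beta_jh\ra_j'}{\la\cosh\beta_jh\ra_j'},
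\qquad h=\sum_{a\leq d}g_a\sigma_{z_a}.
\]

On the event $\max_a|g_a|\leq b$ the denominators lie in a fixed compact subset of $[1,\infty)$, where $1/u$ is a uniform limit of polynomials in $u$. Take $b$ large and the approximation accurate, expand $\sinh$ and $\cosh$ in the spins, and write products of averages using replicas $\sigma^l$, $\rho^l$ from the two systems. Up to an error $\eta$, the expectation in (\ref{goal}) becomes a finite linear combination of terms
\[
\e\Bigl\la\sigma_y^1\rho_y^1\prod_{a\leq d}\chi_a(z_a)\Bigr\ra',
\qquad
\chi_a(z)=\prod_{l\in I_a}\sigma_z^l\prod_{l\in I_a'}\rho_z^l .
\]
The coefficients and the sets $I_a,I_a'$ do not depend on $N$ or $M$.

Because $\sinh$ is odd and $\cosh$ is even, $\sum_a|I_a|$ is odd in every term. Pick $a$ for which $r_1=|I_a|$ is odd, and let $r_2=|I_a'|$. By exchangeability, we may replace $\chi_a(z_a)$ by the average of $\chi_a(z_{a'})$ over the $2M$ indices $a'>d$. By the Cauchy-Schwarz inequality, the square of the term is then at most
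\[
\frac1{2M}+\bigl|\e\,(\mu^1)^{r_1}(\mu^2)^{r_2}\bigr|,
\qquad\mbox{where}\quad\mu^j=\la\sigma_{z_{d+1}}\sigma_{z_{d+2}}\ra_j' .
\]

It remains to see that the last expectation tends to zero. Suppose that $r_2$ is even. With probability $1-o(1)$ we have $z_{d+1}\neq z_{d+2}$. Reversing all couplings at $z_{d+1}$ then reverses both $\mu^1$ and $\mu^2$, and since $r_1+r_2$ is odd, the expectation is $o(1)$.

Suppose that $r_2$ is odd, and pair the half-edges numbered $d+1$ and $d+2$. We obtain a uniform pairing with $d+2M-2$ unpaired half-edges, together with a uniformly chosen edge $e$, and $\mu^j=\mu_e^j$. As the degrees are bounded, the expected number of edges on cycles of length at most $\ell$ stays bounded for every fixed $\ell$. Lemma \ref{Lem4} shows that the expectation is again $o(1)$. All estimates are uniform in $x$ and $y$, so (\ref{goal}) follows.
\qed

\end{document}
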